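# A Tsirelson bound for direct causal influence in two-outcome Bell experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum correlations regain a classical explanation if Alice's input may act on Bob's output. The direct causal influence of Chaves, Kueng, Brask and Gross measures how strong this action must be. For quantum correlations with two inputs and two outputs it reaches $(\sqrt2-1)/2\approx0.2071$. We ask how large it can become when the outputs stay binary, but the number of inputs, the dimension, the state and the marginals are arbitrary. We prove that the supremum is exactly $\sqrt{1-4/\pi^2}-\frac2\pi\arccos\frac2\pi\approx0.2105$. The CHSH experiment is therefore not the most demanding two-outcome experiment, yet none exceeds it by as much as $1.7\%$. The upper bound comes from one explicit model that reproduces the full distribution. It is not a consequence of Tsirelson's vector representation alone: we exhibit macroscopically local correlations that violate it.

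---

Bell's theorem [1] rules out classical explanations of quantum correlations in which the inputs are chosen freely and each output depends only on the nearby input and a common source. The most direct way to restore such an explanation is to add one arrow to the causal structure, from Alice's input to Bob's output. Chaves, Kueng, Brask and Gross [2] quantified this arrow by its *direct causal influence*. For deterministic models this is the probability that Bob's output changes when Alice's input is changed, a quantity considered earlier by Valentini [3]. In the CHSH scenario [4], the least influence compatible with non-signalling data equals the suitably normalized Bell violation [2]. Its quantum maximum there is $(\sqrt2-1)/2$.

It is natural to ask what more inputs and more entanglement can achieve. Every non-signalling distribution with binary outputs can be explained with influence $1/2$, by sampling Bob's output independently for each of Alice's inputs, and the PR box needs this much. How close to $1/2$ can two-outcome quantum experiments come?

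To our knowledge this question has not been addressed. Refs. [2,5] compute the influence in small scenarios by linear programming. For the singlet, the protocol of Toner and Bacon [6] has influence $1/4$. Regev and Toner [7] simulate all two-outcome quantum correlators with two bits of communication, but do not reproduce the marginals. With growing numbers of outcomes, and for a different measure, no partial relaxation of locality suffices [8].

In this paper we determine the two-outcome value exactly. We borrow three ideas. The first is hyperplane rounding [1,9], applied to nonlocal games in Ref. [10]. The second is its marginal-preserving version, due to Raghavendra and Tan [11]. The third is the use of isoperimetry [12] to show that such rounding is optimal, as in the work of Feige and Schechtman [13] (see Ref. [14] for related Bell tests). The main new step concerns biased outputs. Bias makes the rounding error larger, and we show that the commutation of Alice's and Bob's observables always compensates for it. The main text contains the results and the short arguments, and the Appendix contains the proof of this compensation.

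*Direct causal influence and its quantum bound—* Let the inputs $x,y$ range over finite sets and let $a,b=\pm1$. We consider models

$$p(a,b|x,y)=\int d\lambda\,p(\lambda)\,p(a|x,\lambda)\,p(b|x,y,\lambda),$$

whose direct causal influence [2] is

$$\mathcal C_{X\to B}=\max_{b,y,x,x'}\int d\lambda\,p(\lambda)\,\big|p(b|do(x),y,\lambda)-p(b|do(x'),y,\lambda)\big|.$$

We write $\mathcal C(p)$ for its minimum over all models reproducing $p$.

Adjoin to $\lambda$ one uniform variable per party, and let each party output $+1$ when that variable lies below its probability for $+1$. This makes the model deterministic without changing its influence. A model is thus a family of random signs $A_x,B_{xy}$ such that $(A_x,B_{xy})$ has law $p(\cdot,\cdot|x,y)$, and

$$\mathcal C_{X\to B}=\max_{y,x,x'}\Pr(B_{xy}\ne B_{x'y}).$$

A distribution is *quantum* if it arises from a unit vector $\psi$ and self-adjoint involutions $\mathsf A_x,\mathsf B_y$ with $[\mathsf A_x,\mathsf B_y]=0$. Purification and dilation bring mixed states and two-outcome POVMs into this form. Define

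$$f(\theta)=\cos\theta-1+\frac{2\theta}{\pi}.$$

Its maximum on $[0,\pi/2]$ is attained at $\theta_*=\arcsin(2/\pi)\approx39.54^\circ$.

**Theorem 1.** *Over all two-outcome quantum distributions, with any numbers of inputs,*

$$\sup_p\,\mathcal C(p)=\kappa:=f(\theta_*)=\sqrt{1-\frac4{\pi^2}}-\frac2\pi\arccos\frac2\pi\approx0.210514 .$$

*A Gaussian model for all two-outcome correlations—* We regard the Hilbert space as real, with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $m=2\Phi-1$ and $V=\sqrt{1-m^2}$. Write

$$\mathsf A_x\psi=m(s_x)\psi+V(s_x)\mathbf u_x,\qquad \mathsf B_y\psi=m(t_y)\psi+V(t_y)\mathbf v_y,$$

with unit vectors $\mathbf u_x,\mathbf v_y\perp\psi$. A deterministic output is simply reproduced by a constant.

The hidden variable is a standard Gaussian vector $\mathbf g$ in the span of these vectors. The responses are

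$$A_x=\operatorname{sgn}(\langle\mathbf g,\mathbf u_x\rangle+s_x),\qquad Z_y=\langle\mathbf g,\mathbf v_y\rangle+t_y,\qquad B_{xy}=\operatorname{sgn}\big(Z_y-r_{xy}(A_x)\big).$$

Here $r_{xy}(a)\in[-\infty,\infty]$ is chosen so that $B_{xy}$ has the correct law conditioned on $A_x=a$. Since $A_x$ is a function of $x$ and $\mathbf g$, this is an admissible model, and it reproduces $p$ exactly.

To find its influence, fix $y$ and two inputs $x,x'$. We drop the indices and mark quantities belonging to $x'$ by a prime. After relabelling Alice's outputs we may assume $\rho=\langle\mathbf u,\mathbf v\rangle=\cos\theta\ge0$, and likewise for $x'$.

The local pair $(A,\operatorname{sgn}Z)$ has the correct marginals. Its correlator falls short by

$$4e:=\rho V(s)V(t)-\operatorname{Cov}(A,\operatorname{sgn}Z).$$

We have $e\ge0$, because functions of two Gaussians with correlation $\rho$ have correlation coefficient at most $\rho$ [15]. Bob's output therefore differs from $\operatorname{sgn}Z$ on the *flip event*

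$$F=\{A=1,\ r(1)<Z<0\}\cup\{A=-1,\ 0<Z<r(-1)\},$$

whose two parts each have probability $e$. In terms of the *excess* $\epsilon=4e-\kappa$,

$$\Pr(B_{xy}\ne B_{x'y})=\kappa+\tfrac12\big[\epsilon+\epsilon'-4\Pr(F\cap F')\big].\tag{1}$$

For unbiased outputs $4e=f(\theta)\le\kappa$, and the upper bound follows at once. For biased outputs $\epsilon$ can be positive. In the Appendix we prove that nevertheless

$$4\Pr(F\cap F')\ge\epsilon+\epsilon'\tag{2}$$

for every quantum distribution. This gives the upper bound of Theorem 1.

*CHSH is not the most demanding experiment—* The lower bound uses two known results. By Tsirelson's theorem [16], any finite set of unit vectors in $\mathbb R^n$ labels measurements on a maximally entangled state with correlators $x\cdot y$. Borell's theorem [12] states that

$$\mathbb E\,h(G)h(G')\le1-2\varphi/\pi$$

whenever $G,G'$ are standard Gaussian vectors with correlation $\cos\varphi\ge0$ and $h:\mathbb R^n\to[-1,1]$ has Gaussian mean zero.

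Take as inputs a fine net of the unit sphere that is closed under negation. In any model, the triangle inequality along $A_x,B_{xy},B_{x'y},A_{x'}$ gives

$$\Pr(A_x\ne A_{x'})\le\mathcal C_{X\to B}+1-\tfrac12(x+x')\cdot y .$$

The same bound holds for $\Pr(A_x=A_{-x'})$.

Let $[\,\cdot\,]$ be an odd map sending each nonzero vector to a net point near its direction. Choose $\varphi=2\theta_*$, and put $x=[G]$, $x'=[G']$ and $y=[G+G']$. For each $\lambda$, the function $h(G)=(A_{[G]}-A_{-[G]})/2$ is odd. The average of the two probabilities above is

$$\tfrac12\big(1-\mathbb E\,h(G)h(G')\big)\ge2\theta_*/\pi .$$

As $n$ grows and the net is refined, $\mathbb E\,(x+x')\cdot y\to2\cos\theta_*$. Hence $\mathcal C(p)\ge f(\theta_*)-o(1)$, which is the lower bound of Theorem 1.

*Macroscopic locality does not imply the bound—* A two-outcome distribution is *macroscopically local* [17] if there are real unit vectors $\psi,\mathbf a_x,\mathbf b_y$ giving its marginals as $\psi\cdot\mathbf a_x$, $\psi\cdot\mathbf b_y$ and its correlators as $\mathbf a_x\cdot\mathbf b_y$. This condition yields the quantum bound of every correlation Bell inequality, and it suffices to define our model. It does not yield Theorem 1.

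**Proposition 2.** *Over macroscopically local two-outcome distributions, $2/9\le\sup_p\mathcal C(p)\le0.2294$.*

The upper bound follows from (1) and Lemma 5 below. For the lower bound, take orthonormal vectors $\psi,\mathbf e_1,\dots,\mathbf e_n$ and set

$$\mathbf a_i=\tfrac13(\sqrt8\,\mathbf e_i-\psi),\qquad\mathbf b_{ij}=(\mathbf e_i-\mathbf e_j)/\sqrt2\quad(i<j).$$

All the resulting probabilities are non-negative, and $\Pr(A_i=1)=1/3$.

For $y=ij$, the event $A_i=1$ forces $B_{iy}=1$, and $A_j=1$ forces $B_{jy}=-1$. Since $B_{iy}$ and $B_{jy}$ have equal marginals, $\Pr(B_{iy}\ne B_{jy})\ge2\Pr(A_i=A_j=1)$. The number $K$ of indices with $A_i=1$ has mean $n/3$, so

$$\mathcal C(p)\ge\frac{2\,\mathbb E\,K(K-1)}{n(n-1)}\ge\frac29\cdot\frac{n-3}{n-1}.$$

This tends to $2/9$, and exceeds $\kappa$ for $n=40$.

The one further property used in the proof of (2) is $\mathsf A_x\mathsf B_y\psi=\mathsf B_y\mathsf A_x\psi$. Theorem 1 therefore also holds for almost quantum correlations [18].

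*Conclusion—* Every two-outcome quantum experiment has an exact classical explanation in which changing Alice's input changes Bob's output with probability at most $\kappa\approx0.2105$. No smaller constant has this property.

We have not determined whether a finite experiment attains $\kappa$, nor the smallest scenario that beats CHSH. For the singlet with all projective measurements, the value now lies between $0.2071$ and $0.2106$, and it would be interesting to know whether it equals the CHSH value.

# Appendix

We prove (2). After some one-variable estimates, we bound the excess from above, derive the constraint imposed by commutation, and bound the overlap $\Pr(F\cap F')$ from below. The last section compares the two bounds. All decimal constants come from evaluating explicit functions at the stated points.

## Notation and elementary estimates

Put $\gamma=\sqrt{2/\pi}$, $\ell=\operatorname{artanh}m$ and $\hat m=m/V=\sinh\ell$. We write $z_+=\max(z,0)$.

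We use Plackett's identity [19]. For jointly Gaussian $X,X'$ of unit variance, the derivatives of $\Pr(X>r,X'>r')$ and $\Pr(X<r,X'<r')$ with respect to the correlation both equal the joint density at $(r,r')$. In particular, both probabilities increase with the correlation, and

$$\operatorname{Cov}(A,\operatorname{sgn}Z)=\frac2\pi\int_\theta^{\pi/2}e^{-R(\xi)/2}\,d\xi,\qquad R(\xi)=\frac{s^2+t^2-2st\cos\xi}{\sin^2\xi}.\tag{3}$$

**Lemma 3.** *(a) We have $e^{-t^2/\pi}\le V(t)\le e^{-t^2/4}$ and $\gamma\le\ell'(t)\le\gamma e^{0.137t^2}$. The odd function $\hat m$ is convex on $[0,\infty)$, and $\hat m'\ge\gamma$.*

*(b) With $H(W)=W+0.19(e^W-1-W)$, we have $t^2/\pi\le H(-\ln V(t))$.*

*Proof.* Let $Y=\tan^2(\xi/2)$ with $\xi$ uniform on $[0,\pi/2]$. Then $\mathbb EY=4/\pi-1$ and $\mathbb EY^2=1-8/(3\pi)$. Equation (3) with $s=t$ and $\theta=0$ gives

$$V(t)^2=e^{-t^2/2}\,\mathbb E e^{-t^2Y/2},\qquad\ell'(t)=\gamma\big/\mathbb Ee^{-t^2Y/2}.$$

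So $\ell'$ increases with $|t|$, and (a) follows from $Y\ge0$ and Jensen's inequality.

For (b), put $W=-\ln V(t)$ and $q=t^2/\pi=(1+z)W$. By (a), $0\le z\le0.2733$. The bound $\ln\mathbb Ee^{-rY}\le-r\mathbb EY+r^2\mathbb EY^2/2$ gives $q\le W+0.0933q^2$. Hence $z\le0.152W$ and $(1+z)^2\le1+0.35W$, so

$$q\le W+0.0933W^2+0.033W^3.$$

This is at most the quartic Taylor polynomial of $H$. ∎

We write $\sigma=\sin\theta$, $c=\cot\theta$ and $c_*=\cot\theta_*\approx1.21136$, and define

$$\Delta=\kappa-f(\theta),\qquad\delta=c_*-c,\qquad k=\frac{\sigma(1-\sigma)}{\pi\rho},\qquad M=\frac\pi4k(1-\rho),\qquad N=\frac{2\rho}{1+\rho}M.$$

The maximum of $k$ is at $\sigma=(\sqrt5-1)/2$, and $M=\sigma\rho(1-\rho)/(4+4\sigma)$. Therefore

$$k\le0.0956,\qquad N\le M\le\min\{0.0751(1-\rho),\,1/32\}.\tag{4}$$

In particular, $M\le0.0172$ for $\theta\le\theta_*$.

**Lemma 4.** *Let $25^\circ\le\theta\le62^\circ$ and $0\le t\le3/4$.*

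1. *$\zeta\delta-\Delta\le5\zeta^2$ for every $\zeta\ge-0.0075$.*
2. *$0.01544\le k\rho^2\le0.057-0.04\delta$, and $k\rho^2\ge0.0327$ if $\theta\le52^\circ$.*
3. *$N\le0.0201$. For $\theta\ge\theta_*$ we have $M-\Delta+0.024\delta\le0.0234$ and $N-\Delta+0.024\delta\le0.0195$. The last bound improves to $0.0132$ for $\theta\ge52^\circ$.*
4. *The number $D(t)=\Phi^{-1}(\Phi(t)+0.05)-t$ satisfies $\phi(0)D(t)/0.05\le L:=1.02+0.73t^2$.*

*Proof.* 1. We have $d\Delta/d\delta=(\sigma-2/\pi)\sigma^2$ and $d^2\Delta/d\delta^2=(3\sigma-4/\pi)\sigma^3\rho$. The first is below $-0.0075$ for $\delta\le-0.075$, and the second exceeds $0.1$ for $\delta\ge-0.075$. Their moduli are log-concave in $\theta$ on these ranges, so it suffices to check the endpoints. Thus $\zeta\delta-\Delta$ is largest in the second range, where $\Delta\ge0.05\delta^2$.

2. The lower bounds follow from log-concavity and the values at $25^\circ$, $52^\circ$ and $62^\circ$. The $\delta$-derivative of $k\rho^2+0.04\delta$ is $0.04-\sigma^2(1-\sigma)(3\sigma^2+\sigma-1)/\pi$. It changes sign once, near $39.55^\circ$, where the function equals $0.0568$.

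3. Both $M$ and $N$ are log-concave in $\theta$, and the maximum of $N$ is $0.02007$, near $54.8^\circ$. On $[\theta_*,62^\circ]$ their logarithmic derivatives have modulus below $3$. Their second derivatives are therefore below $9/32<\rho=\Delta''$. Since $\delta$ is concave in $\theta$, both functions in the statement are concave. Their maxima are $0.02335$, near $46.4^\circ$, and $0.01944$, near $45.2^\circ$. At $52^\circ$ the second equals $0.01312$.

4. The derivative $D'=e^{tD+D^2/2}-1$ increases, so $D$ is convex. At $t=0,\frac14,\frac12,\frac34$, the left side is at most $1.003$, $1.052$, $1.180$, $1.423$. The three chords through these values lie below $L$. ∎

## The excess of one pair of inputs

Define

$$\eta=\frac{s-\rho t}{\sigma},\qquad P=\frac{s^2+t^2}{\pi},\qquad Q=\frac{1-\sigma}{\pi\sigma}\big[\rho(s^2+t^2)-2st\big]=k(\eta^2-s^2).$$

The next lemma uses only macroscopic locality.

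**Lemma 5.** *If $4e\ge0.19$, then $|s-t|\le d:=(1-\rho)/(\gamma\sqrt\rho)$ and*

$$\epsilon\le-\Delta+\frac{Q}{1+P},\qquad Q\le N\Big(1-\frac{4st}{\pi(1-\rho)}\Big)\le M.\tag{5}$$

*In all cases, $4e\le0.22934$ and $\epsilon\le0.0189$.*

*Proof.* The largest covariance of two signs with the given marginals is (3) at $\theta=0$. Hence $4e\le2\theta/\pi$. With $\beta=1-2\theta/\pi$, this reads $4e+\beta\le1$.

Let $W=-\ln(V(s)V(t))$. Since $H$ is convex and $H(0)=0$, Lemma 3(b) gives $P\le H(W)$. Insert the tangent bound $\exp(-R/2)\ge\exp(-W)(1+W-R/2)$ into (3), and use $\frac1\pi\int_\theta^{\pi/2}R=\rho P+Q$. This yields

$$4e\exp(W)+\beta(1+W)\le\rho(1+P)+Q.$$

Because $4e\ge0.19(4e+\beta)$, the left side is at least $(4e+\beta)(1+H(W))\ge(4e+\beta)(1+P)$. This proves the first part of (5).

Non-negativity of the four probabilities gives $\rho\le\exp(-|\ell(s)-\ell(t)|)$. Thus $\gamma|s-t|\le\ln(1/\rho)\le(1-\rho)/\sqrt\rho$. The rest of (5) follows from

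$$\rho(s^2+t^2)-2st=\rho(s-t)^2-2(1-\rho)st$$

and $st\ge-d^2/4$. Finally, (4) and (5) give

$$4e\le2\theta/\pi-0.9249(1-\cos\theta)\le0.22934.\tag{6}$$

∎

Inequality (2) is trivial unless $\epsilon+\epsilon'>0$. **We assume $\epsilon+\epsilon'>0$ from now on.**

**Corollary 6.** *We have $|t|\le3/4$. Both inputs satisfy $e>0.0479$, $25^\circ\le\theta\le62^\circ$, $|s|<\sqrt\pi$ and $|\eta|\le1.55$.*

*Proof.* Both excesses are above $-0.0189$, so $4e>0.1916$. Then (6) excludes $\theta\le25^\circ$, and $f(62^\circ)+1/32<0.19$ excludes $\theta\ge62^\circ$. In this range $d\le0.971$.

Suppose $|t|>3/4$, and consider an input with $\epsilon>0$. Then $st\ge\frac34(\frac34-d)$ and $1+P>1.179$. By (5) and Lemma 4.3,

$$\Delta(\theta)<0.0171\,\Gamma(\theta),\qquad\Gamma=1+\frac3{\sqrt{2\pi\rho}}-\frac9{4\pi(1-\rho)}.$$

The function $\Gamma$ increases and $\Gamma(45^\circ)<0$, while $\Delta$ increases beyond $45^\circ$. Consecutive angles in the list $45^\circ,47^\circ,48.5^\circ,50^\circ,52^\circ,56^\circ,62^\circ$ satisfy $0.0171\,\Gamma(\theta_{i+1})<\Delta(\theta_i)$. This is a contradiction.

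The remaining claims follow from $|s|\le|t|+d$ and $|\eta|\le\tan(\theta/2)\big(\sqrt{\pi/(2\rho)}+|t|\big)$. ∎

## The commutation constraint

Write $\mathbf u=\rho\mathbf v+\sigma\mathbf w$, with a unit vector $\mathbf w\perp\psi,\mathbf v$. Then

$$A=\operatorname{sgn}(cZ+X),\qquad X=\langle\mathbf g,\mathbf w\rangle+\eta,$$

and $(X,X')$ is independent of $Z$. The flip events would be disjoint if $X'=-X$. The next lemma, which is the only place where commutation enters, keeps $\mathbf w'$ away from $-\mathbf w$ when the offsets $\eta,\eta'$ have opposite signs.

**Lemma 7.** *Suppose $t\le0$ and $\eta>0>\eta'$. Then $\gamma c\eta\le1/2$ and*

$$\sqrt{1-\langle\mathbf w,\mathbf w'\rangle^2}\ge\gamma(c\eta+c'|\eta'|)-t^2/4.$$

*Proof.* Since $\mathsf B^2=1$, we have $\mathsf B\mathbf v=V(t)\psi-m(t)\mathbf v$. Commutation gives $\langle\mathsf A\psi,\mathsf B\mathsf A\psi\rangle=m(t)$. Expanding $\mathsf A\psi$ in $\psi,\mathbf v,\mathbf w$, we obtain

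$$\langle\mathbf w,\mathsf B\mathbf w\rangle=m(t)-2\chi,\qquad\chi=\frac{\rho V(t)}{\sigma^2}\big(\hat m(s)-\rho\hat m(t)\big).\tag{7}$$

Consequently

$$2|\chi-\chi'|=|\langle\mathbf w-\mathbf w',\mathsf B(\mathbf w+\mathbf w')\rangle|\le2\sqrt{1-\langle\mathbf w,\mathbf w'\rangle^2}.$$

For the first input, Lemma 3(a) gives $\hat m(s)\ge\hat m(\rho t)+\gamma\sigma\eta\ge\rho\hat m(t)+\gamma\sigma\eta$. So $\chi\ge V(t)\gamma c\eta$. On the other hand, (7) gives $2\chi\le1+m(t)\le V(t)$. Hence $\gamma c\eta\le1/2$ and

$$\chi\ge\gamma c\eta-t^2/(2\pi).$$

For the second input, $-s'=|s'|=\rho'|t|+\sigma'|\eta'|$. Bounding $\hat m(|s'|)$ by the tangent at $|t|$ gives

$$-\chi'\ge\ell'(t)c'|\eta'|-\frac{\rho'}{1+\rho'}\big(\ell'(t)|t|-m(|t|)\big).$$

We have $\gamma\le\ell'(t)\le\gamma(1+0.143t^2)$, $m(|t|)\ge\gamma(|t|-|t|^3/6)$, $\rho'/(1+\rho')\le0.476$ and $|t|\le3/4$. Thus $-\chi'\ge\gamma c'|\eta'|-0.089t^2$. Adding the two bounds proves the claim. ∎

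## Overlap of the flip events

For $0\le\nu\le1$, let $O(\eta,\eta',\nu)$ be the probability that two jointly Gaussian variables have the same sign when they have unit variances, means $\eta,\eta'$ and correlation $-\sqrt{1-\nu^2}$. We write $\nu=\sin\omega$ with $0\le\omega\le\pi/2$.

**Lemma 8.** *For $0\le u\le0.05$ and $0\le\nu\le\sqrt{1-\langle\mathbf w,\mathbf w'\rangle^2}$,*

$$4\Pr(F\cap F')\ge4u\,O(\eta,\eta',\nu)-2Lu^2(c+c').$$

*Proof.* Let $I_\pm$ be the two intervals adjacent to $0$ that each contain $Z$ with probability $u$. Given $Z$, the probability of $A\ne\operatorname{sgn}Z$ is at most $\Phi(1.55)<0.94$. Since $0.94u<e$, both intervals lie between $r(1)$ and $r(-1)$, and likewise for $x'$. So $F\cap F'$ contains the event that $Z\in I_+\cup I_-$ and $A=A'\ne\operatorname{sgn}Z$.

Parametrize each interval by the probability $v\in[0,u]$ that $Z$ lies between $0$ and the given point. The distance from $0$ is larger on the side away from the mean of $Z$, and it is convex in $v$ there. By Lemma 4.4 it is at most $z=Lv/\phi(0)$. Therefore

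$$\Pr(F\cap F')\ge\int_0^u\big[\Pr(X>cz,X'>c'z)+\Pr(X<-cz,X'<-c'z)\big]\,dv.$$

By Plackett's identity we may lower the correlation of $X,X'$ to $-\sqrt{1-\nu^2}$. Then $\Pr(X'>0|X=r)+\Pr(X'<0|X=-r)\le1$ for $r>0$, which gives

$$\Pr(XX'>0,\ |X|\le cz)\le\phi(0)cz.$$

The same holds with the inputs exchanged. So the integrand is at least $O-L(c+c')v$, and integration finishes the proof. ∎

**Lemma 9.** *For $0\le\alpha,\alpha'\le0.6$ and $0\le\nu\le1$,*

$$O(\alpha,-\alpha',\nu)\ge\frac1\pi\,e^{-(\alpha^2+\alpha'^2)/4}\sqrt{(\alpha-\alpha')^2+\nu^2}.$$

*Proof.* Let $S$ and $U$ be the half-sum and half-difference of the two Gaussians. They are independent, with means $\mu=(\alpha-\alpha')/2$ and $\bar\alpha=(\alpha+\alpha')/2$. Their variances are $v=\sin^2(\omega/2)\le1/2$ and $1-v$. We have $O=\Pr(|U|<|S|)$.

The probability that $U$ lies in a symmetric interval is at least $\exp(-\bar\alpha^2/(2-2v))$ times its value for centred $U$. For centred $U$, the standard formula

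$$2\Phi(-|z|)=\frac2\pi\int_0^{\pi/2}e^{-z^2/(2\sin^2\xi)}\,d\xi$$

expresses $\Pr(|U|>|S|)$ as a positive mixture of the numbers $\mathbb Ee^{-rS^2}$ with $r>0$. Put $J=\mu^2+v$. Then

$$\mathbb Ee^{-rS^2}=(1+2rv)^{-1/2}e^{-r\mu^2/(1+2rv)}\le(1+2rJ)^{-1/2},$$

which is the value for a centred Gaussian of variance $J$. Hence

$$O\ge\frac{2\vartheta}\pi\exp\Big(-\frac{\bar\alpha^2}{2(1-v)}\Big),\qquad\vartheta=\arctan\sqrt{J/(1-v)}.$$

The inequality $\csc^2\vartheta\ge\vartheta^{-2}+1/3$ gives $\vartheta^2\ge J/(1-v/3+2\mu^2/3)\ge Je^{v/3-2\mu^2/3}$. Also $J-v^2\le Je^{-v^2/J}$ and $v^2/J\ge2v/\sqrt3-J/3$. Together these give

$$\vartheta^2\ge(J-v^2)\,e^{2v/\sqrt3-\mu^2}.$$

The claim follows because $\bar\alpha^2/(1-v)\le\bar\alpha^2+0.72v$ and $4(J-v^2)=(\alpha-\alpha')^2+\nu^2$. ∎

Larger offsets can be reduced to the range of Lemma 9. Put $\nu(\beta,\beta')=\big(\gamma(c\beta+c'\beta')-t^2/4\big)_+$.

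**Lemma 10.** *In the situation of Lemma 7, let $\alpha=\min(\eta,0.6)$ and $\alpha'=\min(|\eta'|,0.6)$. Then*

$$O\big(\eta,\eta',\nu(\eta,|\eta'|)\big)\ge O\big(\alpha,-\alpha',\nu(\alpha,\alpha')\big).$$

*Proof.* Follow the path $(\beta,\beta')=(\min(\eta,r),\min(|\eta'|,r))$ for $r\ge0.6$. A coordinate that moves is at least $0.6$ and at least as large as the other. Since $\gamma c,\gamma c'\ge0.424$, we then have $\nu>0$. By Lemma 7, $\nu\le1$ and the smaller coordinate is at most $\eta\le1.18$.

Suppose that $\beta$ moves. The other case is symmetric, and the two derivatives add if both move. By Plackett's identity, the total derivative of $O$ with respect to $\beta$ is

$$2\phi(\beta)\phi(z)\Big[\frac{m(z)}{2\phi(z)}+\frac{\gamma c}{\cos\omega}\Big],\qquad z=\frac{\beta\cos\omega-\beta'}{\sin\omega}\ge-1.18\tau,$$

where $\tau=\tan(\omega/2)$. This is non-negative if $z\ge0$. For $z<0$, the series $m(z)/(2\phi(z))=z+z^3/3+z^5/15+\dots$ gives

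$$\cos\omega\,\frac{|m(z)|}{2\phi(z)}\le\frac{1.18\,\tau(1-\tau^2)}{(1+\tau^2)(1-0.465\tau^2)}.$$

The maximum of the right side on $[0,1]$ is attained near $\tau=0.55$ and is below $0.41<\gamma c$. So the derivative is again non-negative. ∎

## Proof of inequality (2)

### Offsets of equal sign

Suppose $\eta\eta'\ge0$. Put $\alpha=\min(|\eta|,\frac12)$ and $\alpha'=\min(|\eta'|,\frac12)$, labelled so that $\alpha\ge\alpha'$. We apply Lemma 8 with $\nu=0$ and $u=\alpha/10$. Since

$$O=|\Phi(\eta)+\Phi(\eta')-1|\ge0.3829(\alpha+\alpha'),$$

we have $4uO\ge0.153(\alpha^2+\alpha'^2)$.

We claim that

$$\epsilon+2Lu^2c\le\frac{0.0956\,\alpha^2}{1+t^2/\pi}+2.5Lu^2,\tag{8}$$

and likewise for $x'$. If $|\eta|\le1/2$ or $\theta\le\theta_*$, then $Q\le0.0956\alpha^2$. In this case (8) follows from (5) and Lemma 4.1 with $\zeta=-2Lu^2\ge-0.0072$, because $c_*+5|\zeta|<1.25$. Otherwise $\alpha=1/2$ and $c<c_*$, and (8) follows from $\epsilon\le0.0189$.

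Finally, $0.0956/(1+t^2/\pi)+0.05L\le0.153$. Indeed, the left side is convex in $t^2$ and equals $0.1466$ and $0.1526$ at the endpoints. Adding the two instances of (8) proves (2).

### Offsets of opposite sign

After flipping all outputs and exchanging $x,x'$ if necessary, we have $t\le0$ and $\eta>0>\eta'$. Take $\alpha,\alpha'$ as in Lemma 10, and set

$$n=\sqrt{\alpha^2+\alpha'^2},\qquad u=\min(n/10,\,0.05),\qquad\Omega=\frac{4u}\pi e^{-n^2/4}\le0.06.$$

Project $(\alpha-\alpha',\nu(\alpha,\alpha'))$ onto the unit vector along $(\alpha-\alpha',\gamma c_*(\alpha+\alpha'))$. Since $\gamma c_*\approx0.9665$, the second component $\varpi$ of this unit vector lies in $[0.69,1]$. We obtain

$$\sqrt{(\alpha-\alpha')^2+\nu(\alpha,\alpha')^2}\ge1.366\,n-\varpi\gamma(\alpha\delta+\alpha'\delta')-t^2/4.$$

Define $\zeta=\varpi\gamma\Omega\alpha-2Lu^2$, and define $\zeta'$ in the same way with $\alpha'$. Then

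$$-2.87u^2\le\zeta\le\min(0.048\alpha,\,0.024),\tag{9}$$

and likewise for $\zeta'$. Since $4Lc_*u^2\le4.95u^2+0.009t^2$, Lemmas 7–10 give

$$4\Pr(F\cap F')\ge1.366\,\Omega n-4.95u^2-\zeta\delta-\zeta'\delta'-0.024t^2.$$

It therefore suffices to prove

$$T+T'\le1.366\,\Omega n-4.95u^2,\qquad T=\epsilon+\zeta\delta,\quad T'=\epsilon'+\zeta'\delta'+0.024t^2.\tag{10}$$

*The first input.* By (4) and (5), $Q\le\min(0.0956\alpha^2,M)$. Lemma 4.1 and (9) give $\zeta\delta-\Delta\le0.0116\alpha^2+0.11u^2$. For $\theta\ge\theta_*$, Lemma 4.3 gives $T\le0.0234$. For $\theta<\theta_*$, we have $T\le0.0172+5(0.024)^2<0.0201$. Hence

$$T\le\min\{0.1072\alpha^2+0.11u^2,\ 0.0234\}.\tag{11}$$

*The second input.* Here $s't\ge0$ and $|s'|=\rho'|t|+\sigma'|\eta'|$. The identity $Q'=k'(\eta'^2-s'^2)$ and the second part of (5) give

$$Q'\le q-k'\rho's't,\qquad q=\min(k'\rho'^2\eta'^2,\,N').$$

The ratio $|s'|/(1+P')$ increases with $|s'|$ on $[\rho'|t|,\sqrt\pi]$. Thus

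$$\frac{k'\rho's't}{1+P'}\ge\frac{k'\rho'^2t^2}{1+(1+\rho'^2)t^2/\pi}\ge0.75\,k'\rho'^2t^2.$$

By Lemma 4.2, this is at least $0.024t^2-E$, where $E=0$ for $\theta'\le52^\circ$ and $E=0.007$ otherwise. So $T'\le q-\Delta'+\zeta'\delta'+E$. We deduce that

$$T'\le0.057\alpha'^2+0.25u^2.\tag{12}$$

If $\alpha'=0.6$, use $q\le N'$ and argue as for the second bound in (11). This gives $T'\le0.0202<0.057\alpha'^2$.

If $\alpha'<0.6$, then $\alpha'=|\eta'|$, and Lemma 4.2 gives

$$T'\le0.057\alpha'^2+\tilde\zeta\delta'-\Delta'+E,\qquad\tilde\zeta=(\varpi\gamma\Omega-0.04\alpha')\alpha'-2Lu^2.$$

We have $0.58u\le\varpi\gamma\Omega\le1.016u$ and $\alpha'\le12u$. Hence $-2.87u^2\le\tilde\zeta\le4.42u^2$, where the upper bound comes from maximizing over $\alpha'$. For $\theta'\le52^\circ$, Lemma 4.1 gives $\tilde\zeta\delta'-\Delta'\le0.25u^2$. For $\theta'>52^\circ$, we have $0<\delta'\le0.68$, so $\tilde\zeta\delta'+E<0.015<\Delta'$. This proves (12).

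*Comparison.* By (11) and (12), inequality (10) follows from

$$\min\{0.1072\alpha^2+0.11u^2,\ 0.0234\}+0.057\alpha'^2\le1.366\,\Omega n-5.2u^2.\tag{13}$$

For $n\le1/2$, the left side is at most $0.1083n^2$ and the right side is at least $0.111n^2$.

For $n\ge1/2$ we have $u=0.05$, and the minimum in (13) is at most $0.057\alpha^2+0.0112$. Since $\alpha'\le0.6$, the left side is at most

$$\min\{0.057n^2+0.0112,\ 0.044\}.$$

The right side is at least $0.08696\,ne^{-n^2/4}-0.013$, which is increasing and concave as a function of $n^2\in[0.25,0.72]$. It exceeds $0.0278$ at $n^2=0.25$ and $0.0441$ at $n^2=0.575$. It therefore dominates $0.057n^2+0.0112$ up to $n^2=0.575$, and dominates $0.044$ from there on.

This proves (13), hence (2), and completes the proof of Theorem 1. ∎
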